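# Two Critical Margins for Committees of Definitive Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the capacity of a majority vote of $k$ perceptrons grows with $k$ when every perceptron must have margin $\gamma$ on every data point. For homogeneous perceptrons on the unit ball, the answer changes at two exact values of the margin. The capacity is bounded for $\gamma>1/3$, is of order $k$ for $1/7<\gamma\le 1/3$, and is of order $k\log k$ for $\gamma<1/7$. At $\gamma=1/7$ it is already $k(\log k)^{1-o(1)}$. The same holds for every non-constant symmetric voting rule, and the optimal sample complexity follows. The linear range comes from a structure theorem: a sign matrix with margin at least $\gamma>1/7$ is a Boolean combination of a number of equality tests that depends only on $\gamma$. The constant $1/7$ is best possible.

## 1 Introduction

We study committees of perceptrons in which each member is *definitive*, meaning that it has a margin on every data point. Anthony [4] bounded the generalization error of such committees, motivated by the parallel perceptrons of Auer *et al.* [6]. His bounds charge for each member separately, and they give a sample complexity of order $k\log k$ for $k$ members at any fixed margin. It is natural to ask whether the margin affects only the constant here, or whether sufficiently definitive members change the rate of growth in $k$.

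We show that the rate changes, and that there are two critical margins. The logarithm disappears exactly when the margin exceeds one seventh of the radius of the data. All dependence on $k$ disappears exactly when it exceeds one third. The threshold $1/3$ is elementary. The threshold $1/7$ is the main result, and it cannot be seen by counting the behaviours of the members separately. Above it, we prove that all the definitive perceptrons on $m$ points are assembled from one common stock of $O(m)$ sets. At and below it, we construct committees of large capacity from the field with four elements.

## 2 Committees of definitive perceptrons

All data points and weight vectors lie in the Euclidean unit ball of $\mathbb R^n$, with $n$ unrestricted. For data in a ball of radius $R$, replace $\gamma$ by $\gamma/R$ throughout. As in [4], perceptrons are homogeneous: the weight vector $w$ gives the classifier $h_w(x)=\mathrm{sgn}\langle w,x\rangle$, where $\mathrm{sgn}(z)$ is $1$ for $z\ge0$ and $0$ otherwise.

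Let $X$ be a finite set of points and let $\gamma\in(0,1]$. We call $w$ *$\gamma$-definitive on $X$* if $|\langle w,x\rangle|\ge\gamma$ for all $x\in X$. The classifiers given by such $w$ form a set $H_\gamma(X)\subseteq\{0,1\}^X$, which is closed under complementation.

A *committee* with rule $g:\{0,1\}^k\to\{0,1\}$ is a classifier $x\mapsto g(h_{w_1}(x),\dots,h_{w_k}(x))$. The rule is *symmetric* if its value depends only on the number of inputs equal to $1$. Majority, conjunction, disjunction and parity are examples.

## 3 Capacity and generalization error

**Definition 3.1** *A finite set $X$ is $(g,\gamma)$-shattered if every function $X\to\{0,1\}$ has the form $g(h_1,\dots,h_k)$ with all $h_i\in H_\gamma(X)$. The capacity $\mathrm{cap}(g,\gamma)$ is the largest size of such a set, in any dimension.*

The capacity is non-increasing in $\gamma$. It is the VC-dimension of a partial concept class in the sense of Alon *et al.* [3], where a committee is left undefined at any point on which some member is not definitive.

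Call a distribution on labelled examples *$(g,\gamma)$-realizable* if there is a committee with rule $g$ such that, almost surely, the committee is correct and all its members have margin $\gamma$. We make the usual measurability assumptions. Two known results show that capacity determines the cost of learning these distributions.

- A partial class of VC-dimension at most $d$ has a learner whose error from $m$ realizable examples is $O((d+\ln(2/\delta))/m)$, with probability at least $1-\delta$ [1].
- If $d\ge2$ points are shattered and $\epsilon\le1/8$, then any learner needs $(d-1)/(32\epsilon)$ examples to achieve error $\epsilon$ with probability $0.99$. This holds even for distributions supported on those points [11].

In the realizable case, the bound of [4, Theorem 5.1] on the error of a committee that fits the sample with margin $\gamma$ is
$$\frac2m\left(\frac{216\,k}{\gamma^2}\log_2(13m)+\log_2\frac2\delta\right).$$
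The best earlier upper bound on capacity that we know is
$$\mathrm{cap}(g,\gamma)=O\!\left(\gamma^{-2}k\log k\right)\qquad(k\ge2).\tag{1}$$
It follows from the counting argument of Blumer *et al.* [8]. Attias and Kontorovich [5] proved a bound of the same order for the fat-shattering dimension of Lipschitz aggregations of linear functions, including the median. Without a margin requirement, the factor $\log k$ is known to be necessary for unions, both of general classes [12] and of halfspaces [10]. Those results do not supply a margin independent of $k$.

## 4 Capacity bounds

A $\{0,1\}$-matrix indexed by $X\times W$ is *blocky* [15] if it has the form $\mathbf 1[\phi(x)=\psi(w)]$, for maps $\phi$ and $\psi$ into some common set. A blocky matrix thus represents one equality test.

**Theorem 4.1** *For each $\gamma>1/7$ there is an integer $C=C(\gamma)$ with the following property. Let $X$ and $W$ be finite subsets of a Euclidean unit ball, with $|\langle w,x\rangle|\ge\gamma$ for all $x\in X$ and $w\in W$. Then the matrix $(\mathrm{sgn}\langle w,x\rangle)$ is a Boolean combination of at most $C$ blocky matrices. It is also a sum, with coefficients $\pm1$, of at most $C$ blocky matrices. Both conclusions fail for $\gamma=1/7$.*

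The closest earlier result is due to Beke, Goh, Hatami, Jaffe and Naylor [7]. They obtain such a signed sum for matrices of bounded factorization norm, which in our terms means that all the inner products equal $\pm\gamma$ *exactly*. Their theorem holds for every $\gamma>0$. When the inner products are only bounded away from zero, the conclusion was known to fail at some small constant margin, with the hypercube as an example [15, 16]. Theorem 4.1 locates the point of failure. Its proof does not use [7].

The main theorem is the following.

**Theorem 4.2** *Fix $\gamma\in(0,1]$. As $k\to\infty$, uniformly over all non-constant symmetric rules $g$ of $k$ variables,*
$$\mathrm{cap}(g,\gamma)=\begin{cases}\Theta(1)&\text{if }\gamma>1/3,\\ \Theta(k)&\text{if }1/7<\gamma\le1/3,\\ \Theta(k\log k)&\text{if }\gamma<1/7,\end{cases}$$
*where the implied constants depend only on $\gamma$. Furthermore:*

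- *$\mathrm{cap}(g,1/7)$ is $\Omega(k\log k/\log\log k)$ and $O(k\log k)$;*
- *for all $\gamma\le1/8$ and $k\ge2$, we have $\mathrm{cap}(g,\gamma)=\Theta(\gamma^{-2}k\log k)$ with absolute constants.*

The number $7$ is the sum of the absolute values of the coefficients of the Chebyshev polynomial $4\lambda^3-3\lambda$. This polynomial equals $-1$ at $\lambda=1/\sqrt4$, which is why the matching constructions use $\mathbb F_4$.

The bounds in [4] do not depend on the rule. The next result shows that no such bound can detect the threshold $1/7$, since $1/(1+2\sqrt2)\approx0.261$ lies inside the linear range.

**Proposition 4.3** *For infinitely many $k$ there is a rule $g$ of $k$ variables with $\mathrm{cap}(g,1/(1+2\sqrt2))=\Omega(k\log k)$.*

## 5 A special case: parallel perceptrons

When $g$ is the majority function, a committee is a parallel perceptron, and $\gamma$ is the margin that the p-delta rule [6] tries to maintain at each member. Let $M(k,\gamma,\epsilon)$ be the least sample size with which, in every dimension, some learner achieves error at most $\epsilon$ with probability $0.99$ on all $(g,\gamma)$-realizable distributions.

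**Theorem 5.1** *Let $k\ge2$ and $\epsilon\le1/8$. With constants depending only on $\gamma$,*
$$M(k,\gamma,\epsilon)=\begin{cases}O(1/\epsilon)&\text{if }\gamma>1/3,\\ \Theta(k/\epsilon)&\text{if }1/7<\gamma\le1/3,\\ \Theta(k\log k/\epsilon)&\text{if }\gamma<1/7.\end{cases}$$
*For $\gamma\le1/8$, we have $M(k,\gamma,\epsilon)=\Theta(k\log k/(\gamma^2\epsilon))$ with absolute constants.*

The lower bounds apply to every learner, including the p-delta rule. The upper bounds are attained by the learner of [1], which need not output a committee.

Two matters remain open. The constant $C(\gamma)$ comes from a compactness argument, so we have no explicit constant in the linear range. Also, at the single value $\gamma=1/7$, our bounds differ by a factor of $\log\log k$.

## 6 Proofs

### Proof of Theorem 4.1

We prove the positive statement here. Its failure at $1/7$ is deduced at the end of the proof of Theorem 4.2. The use of projections in a limiting Hilbert space is in the spirit of Chevalier and Hrushovski [9], though we need none of their results. We do use von Neumann's alternating projection theorem: if $\Pi,\Pi'$ are orthogonal projections, then $(\Pi'\Pi)^av$ converges in norm, as $a\to\infty$, to the projection of $v$ onto the intersection of their ranges.

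The all-ones matrix is blocky, and so is any entrywise product of blocky matrices. By multilinear expansion, a Boolean combination of $c$ blocky matrices is therefore a signed sum of at most $3^c$ blocky matrices. So it is enough to prove the first conclusion.

Suppose it fails for some $\gamma>1/7$. For each $j\in\mathbb N$, choose a pair $X_j,W_j$ satisfying the hypothesis whose matrix is not a Boolean combination of $j$ blocky matrices. Regard all the vectors as elements of $\ell_2$, fix an ordering of each $W_j$, and put
$$\Omega=\{(j,x,w):j\in\mathbb N,\ x\in X_j,\ w\in W_j\},\qquad F=\{(j,x,w)\in\Omega:\langle w,x\rangle>0\}.$$
A function on $\Omega$, with values in any set, is a *row function* if it depends only on $(j,x)$. It is a *column function* if it depends only on $(j,w)$. Let $\mathcal B$ be the Boolean algebra generated by the sets $\{\phi=\psi\}$, where $\phi$ is a row function and $\psi$ a column function. Each member of $\mathcal B$ involves only finitely many generators, so $F\notin\mathcal B$.

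**Step 1: two ultrafilters.** The sets $E\in\mathcal B$ with $E\cap F\in\mathcal B$ form a proper ideal of $\mathcal B$. Let $\mathcal U_0$ be an ultrafilter of $\mathcal B$ disjoint from this ideal. Every member of $\mathcal U_0$ then meets both $F$ and its complement. Hence $\mathcal U_0$ extends to ultrafilters $\mathcal U^+$ and $\mathcal U^-$ on $\Omega$, with $F\in\mathcal U^+$ and $F\notin\mathcal U^-$.

Any set whose indicator is a row function or a column function belongs to $\mathcal B$. So a bounded real row or column function has the same limit along $\mathcal U^+$ as along $\mathcal U^-$.

In Steps 2 to 4, $\mathcal U$ is either of these two ultrafilters, and "almost everywhere" means on a set in $\mathcal U$.

**Step 2: projections preserve the margin.** For bounded $f,f':\Omega\to\ell_2$, put $[f,f']=\lim_{\mathcal U}\langle f,f'\rangle$. Factoring out null functions and completing gives a Hilbert space $\mathcal H$. The coordinate functions $\mathbf x(j,x,w)=x$ and $\mathbf w(j,x,w)=w$ have norm at most $1$ in $\mathcal H$.

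Call a function *shared* if it agrees almost everywhere with a row function, and also almost everywhere with a column function. Each of the three classes (row, column, shared) contains the index $j$, and contains any function of finitely many of its own members. Let $\mathcal H_{\rm r},\mathcal H_{\rm c},\mathcal H_0$ be the closures in $\mathcal H$ of the bounded $\ell_2$-valued members of these classes. Let $\Pi_{\rm r},\Pi_{\rm c},\Pi_0$ be the corresponding orthogonal projections. Note that $\mathcal H_0\subseteq\mathcal H_{\rm r}\cap\mathcal H_{\rm c}$.

A *selector* is a function $\theta$ on $\Omega$ with $\theta(j,x,w)\in W_j$. For example, $\mathbf w$ is a selector. Call $v\in\mathcal H$ *definitive* if $|[v,\theta]|\ge\gamma$ for every selector $\theta$. The definitive vectors form a closed set containing $\mathbf x$.

We claim that if $v$ is definitive and $\Pi$ is one of the three projections, then $\Pi v$ is definitive. Given $\eta>0$, choose a bounded $f$ in the corresponding class with $\|f-\Pi v\|<\eta$. At each point of $\Omega$, let $\theta^*$ be the first element of $W_j$ that minimizes $|\langle f,\cdot\rangle|$. This selector is a function of $j$ and $f$, so it lies in the same class as $f$. Therefore $[\Pi v,\theta^*]=[v,\theta^*]$. For every selector $\theta$,
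$$|[\Pi v,\theta]|\ \ge\ |[f,\theta]|-\eta\ \ge\ |[f,\theta^*]|-\eta\ \ge\ |[v,\theta^*]|-2\eta\ \ge\ \gamma-2\eta .$$
The second inequality holds because ultrafilter limits commute with absolute values. Letting $\eta\to0$ proves the claim.

**Step 3: the sign survives alternating projection.** Every contraction $T$ satisfies
$$\|4TT^*T-3T\|\le1.\tag{2}$$
Indeed, if $S=4TT^*T-3T$, then $S^*S=p(T^*T)$ with $p(y)=y(4y-3)^2$. On $[0,1]$ we have $0\le p\le1$, because $1-p(y)=(1-y)(4y-1)^2$.

Put $T_0=\Pi_{\rm c}\Pi_{\rm r}$ and $T_{i+1}=T_iT_i^*T_i$. By induction, $T_i=(\Pi_{\rm c}\Pi_{\rm r})^{(3^i+1)/2}$. Let $a_i=[T_i\mathbf x,\mathbf w]$, so that $a_0=[\mathbf x,\mathbf w]$. Step 2 gives $|a_i|\ge\gamma$, and (2) gives
$$|4a_{i+1}-3a_i|\le1.$$
If $a_i$ and $a_{i+1}$ had opposite signs, the left side would be at least $7\gamma>1$. So all the $a_i$ have the same sign.

By von Neumann's theorem, $T_i\mathbf x$ converges to the projection $v$ of $\mathbf x$ onto $\mathcal H_{\rm r}\cap\mathcal H_{\rm c}$. Thus $v$ is definitive, and $[v,\mathbf w]$ has the sign of $[\mathbf x,\mathbf w]$.

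**Step 4: from approximate to exact equality.** Let $v_0=\Pi_0v=\Pi_0\mathbf x$, which is definitive by Step 2. We show that $[v_0,\mathbf w]$ has the sign of $[v,\mathbf w]$.

First observe that if $u$ is definitive and $f$ is a bounded function with $\|f-u\|<\gamma$, then for every selector $\theta$,
$$\mathrm{sgn}\langle f,\theta\rangle=\mathrm{sgn}[u,\theta]\quad\text{almost everywhere.}\tag{3}$$
This is because $[f,\theta]$ is non-zero and has the sign of $[u,\theta]$.

The *pattern* of $f$ is the function on $\Omega$ that records $j$ together with the list $(\mathrm{sgn}\langle f,w'\rangle)_{w'\in W_j}$. Given $f$ and $f'$, let $\theta_{f,f'}$ select the first element of $W_j$ at which their lists differ, or the first element of $W_j$ if the lists agree. This selector is a function of the two patterns. Wherever $f$ and $f'$ give it the same sign, the patterns are equal.

Choose a bounded row function $f_{\rm r}$ and a bounded column function $f_{\rm c}$, each at distance less than $\gamma$ from $v$. Choose a bounded shared function $f_0$ at distance less than $\gamma$ from $v_0$.

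Applying (3) with the selector $\theta_{f_{\rm r},f_{\rm c}}$ shows that $f_{\rm r}$ and $f_{\rm c}$ have the same pattern almost everywhere. So the pattern of $f_{\rm r}$ is shared. It follows that $\theta=\theta_{f_{\rm r},f_0}$ is shared, and hence $[v,\theta]=[v_0,\theta]$. By (3) again, $f_{\rm r}$ and $f_0$ have the same pattern almost everywhere. Finally, (3) with the selector $\mathbf w$ shows that $[v,\mathbf w]$ and $[v_0,\mathbf w]$ have the same sign.

**Step 5: the contradiction.** By Steps 3 and 4, the number $[\Pi_0\mathbf x,\mathbf w]$ is positive for $\mathcal U^+$ and negative for $\mathcal U^-$. We now show that it is the same for both.

Consider the vector space of pairs $(\phi,\psi)$, where $\phi$ is a bounded $\ell_2$-valued row function, $\psi$ is a bounded $\ell_2$-valued column function, and $\{\phi=\psi\}\in\mathcal U_0$. For either ultrafilter, the first components of these pairs are dense in $\mathcal H_0$. (The row and column representatives of a bounded shared function can be made bounded by replacing large values with $0$.)

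The quantity $\|\mathbf x-\phi\|^2$ is the limit of a row function, so it is the same for both ultrafilters. One sequence of pairs $(\phi_i,\psi_i)$ therefore approaches its infimum for both, and so $\phi_i\to\Pi_0\mathbf x$ in both Hilbert spaces. Consequently
$$[\Pi_0\mathbf x,\mathbf w]=\lim_i\,[\phi_i,\mathbf w]=\lim_i\,[\psi_i,\mathbf w].$$
Each $[\psi_i,\mathbf w]$ is the limit of a column function, so it too is the same for both ultrafilters. This is the required contradiction. ∎

### Proof of Theorem 4.2: upper bounds

Let $X$ be a $(g,\gamma)$-shattered set of $m$ points.

**Every margin.** We recall the standard proof of (1). If $H_\gamma(X)$ shatters $x_1,\dots,x_d$, then averaging over uniform signs $\sigma_i$ gives $\gamma d\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt d$. So $H_\gamma(X)$ has VC-dimension at most $d=\lfloor\gamma^{-2}\rfloor$. For $m\ge d$, Sauer's lemma gives $2^m\le(em/d)^{dk}$, and hence $m=O(dk\log k)$.

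**Margin above $1/7$.** Apply Theorem 4.1 to $X$ and a set $W$ containing one $\gamma$-definitive weight vector for each member of $H_\gamma(X)$. Adding zero matrices if necessary, we obtain
$$h_w(x)=\sum_{i=1}^C\sigma_i\,\mathbf 1[\phi_i(x)=\psi_i(w)],\qquad\sigma_i\in\{-1,1\}.$$
There are at most $Cm$ vectors of the form $\sigma_i\mathbf 1_E$ with $E$ a non-empty fibre of $\phi_i$. Each $h_w$ is a sum of at most $C$ of them. So any tally of votes $h_1+\dots+h_k$ is the sum of a multiset of at most $Ck$ of them. Since $g$ is symmetric, the tally determines the labelling. Therefore
$$2^m\le\binom{Cm+Ck}{Ck}\le\bigl(e(1+m/k)\bigr)^{Ck}.$$
This says that $m/k\le C\log_2(e(1+m/k))$, which bounds $m/k$ in terms of $C$.

**Margin above $1/3$.** Let $\eta=(3\gamma-1)/2>0$. For non-empty $Y\subseteq X$, let $\mu_Y$ be the point of least norm in the convex hull of $Y$. Every $y$ in this hull satisfies $\langle y-\mu_Y,\mu_Y\rangle\ge0$, so
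$$\|y-2\mu_Y\|\le\|y\|\le1,\qquad\|y\|^2\ge\|\mu_Y\|^2+\|y-\mu_Y\|^2.\tag{4}$$

Suppose $|Y|\ge2$. As $X$ is shattered, some $\gamma$-definitive $w$ takes both signs on $Y$. Choose $y\in Y$ with $\langle w,y\rangle\langle w,\mu_Y\rangle\le0$. The first part of (4) gives $\gamma+2|\langle w,\mu_Y\rangle|\le1$, that is, $|\langle w,\mu_Y\rangle|\le\gamma-\eta$.

If $Y'$ is either of the two parts into which $w$ splits $Y$, then $|\langle w,\mu_{Y'}\rangle|\ge\gamma$. So $\|\mu_{Y'}-\mu_Y\|\ge\eta$, and (4) gives $\|\mu_{Y'}\|^2\ge\|\mu_Y\|^2+\eta^2$. Splitting $X$ repeatedly down to singletons therefore produces a binary tree of depth at most $\eta^{-2}$. Hence $m\le2^{1/\eta^2}$. ∎

### Proof of Theorem 4.2: lower bounds

A single unit vector is always shattered, which settles the case $\gamma>1/3$. For the other cases we turn set systems into definitive perceptrons.

Let $0\le\beta<\alpha$. A family $\mathcal L$ of non-empty subsets of a finite set $\mathcal P$ is *$(\alpha,\beta)$-represented* if there are unit vectors $u_p$ and $v_L$ such that $\langle u_p,v_L\rangle\ge\alpha$ when $p\in L$, and $\langle u_p,v_L\rangle\le\beta$ otherwise.

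**Lemma 6.1** *Suppose $\mathcal L$ is $(\alpha,\beta)$-represented. Let $t\in\mathbb N$ and*
$$\gamma\le\frac{\alpha-\beta}{2\sqrt t+\alpha+\beta}.\tag{5}$$
*Then there are unit vectors $x_{p,i}$, for $p\in\mathcal P$ and $1\le i\le t$, with the following property. For any $L_1,\dots,L_t\in\mathcal L\cup\{\emptyset\}$, some $w$ is $\gamma$-definitive on all these points, and is positive on $x_{p,i}$ exactly when $p\in L_i$.*

*Proof.* Put $\tau=(\alpha+\beta)/2$, $N=\sqrt t+\tau$ and $v_\emptyset=0$. Take
$$x_{p,i}=N^{-1/2}\bigl(t^{1/4}u_p\otimes e_i,\ \sqrt\tau\bigr),\qquad w=N^{-1/2}\Bigl(t^{-1/4}\sum_iv_{L_i}\otimes e_i,\ -\sqrt\tau\Bigr).$$
Then $\|x_{p,i}\|=1$, $\|w\|\le1$, and $\langle w,x_{p,i}\rangle=(\langle u_p,v_{L_i}\rangle-\tau)/N$. This has the required sign, and its absolute value is at least $(\alpha-\beta)/(2N)\ge\gamma$. ∎

Write $G(i)$ for the value of $g$ on inputs with $i$ ones, and choose $\kappa$ with $G(\kappa)\ne G(\kappa+1)$. Complementing all the inputs of $g$, or its output, does not change the capacity. So we may assume that $\kappa\le(k-1)/2$, $G(\kappa)=0$ and $G(\kappa+1)=1$.

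Let $\mathcal L^g$ be the family of all sets
$$U(L_1,\dots,L_r)=\bigl\{p\in\mathcal P:G(\kappa+|\{i:p\in L_i\}|)=1\bigr\},\qquad L_i\in\mathcal L,\quad 0\le r\le k-\kappa.$$
Such a set is contained in $\bigcup_iL_i$, and it contains every point covered exactly once.

Lemma 6.1 supplies both constant classifiers, by taking all the sets empty and using $\pm w$. Make $\kappa$ members of the committee constantly $1$. The other members can then realize any set of $\mathcal L^g$, independently in each of the $t$ copies of $\mathcal P$. Thus, whenever (5) holds,
$$\mathrm{cap}(g,\gamma)\ge t\cdot\mathrm{VCdim}(\mathcal L^g).\tag{6}$$

**Margin at most $1/3$.** The singletons of a set of size $k-\kappa$ are $(1,0)$-represented, and $\mathcal L^g$ shatters that set. Hence
$$\mathrm{cap}\bigl(g,1/(2\sqrt t+1)\bigr)\ge t(k+1)/2.\tag{7}$$
Taking $t=1$ gives the linear lower bound.

For the superlinear bounds we use a system with many lines through each point. The idea of covering a typical target set by lines that lie inside it goes back to Eisenstat and Angluin [12].

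**Lemma 6.2** *There are absolute constants $c,m_0>0$ such that the following holds. Let $\mathcal L$ be a family of $s$-element subsets, called lines, of an $m$-element set $\mathcal P$. Suppose that each point lies on exactly $D$ lines, and that two lines share at most one point. If*
$$\max(m_0,32s)\le m\le sk\quad\text{and}\quad D\ge2^{s+2}\ln(8m),$$
*then $\mathrm{VCdim}(\mathcal L^g)\ge cm$.*

*Proof.* Choose $S\subseteq\mathcal P$ uniformly at random. Let $d_p$ count the lines $L\ni p$ with $L\setminus\{p\}\subseteq S$. The sets $L\setminus\{p\}$ are disjoint, so $d_p$ is binomial with mean $\mu=2^{1-s}D\ge8\ln(8m)$.

Call $S$ *good* if $|S|\ge m/4$ and $\mu/2\le d_p\le2\mu$ for all $p$. By Chernoff's bounds, $S$ fails to be good with probability at most $e^{-m/8}+2me^{-\mu/8}\le1/2$.

Fix a good $S$. The number of lines inside $S$ is $s^{-1}\sum_{p\in S}d_p$, which lies between $\mu m/(8s)$ and $2\mu m/s$. A uniformly chosen line inside $S$ therefore contains a given $p\in S$ with probability $\pi_p\in[s/(4m),\,16s/m]$.

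Choose $r=\lfloor m/(32s)\rfloor$ such lines independently. Then $r\le k-\kappa$ and $1/256\le r\pi_p\le1/2$. Each $p\in S$ is covered exactly once with probability
$$r\pi_p(1-\pi_p)^{r-1}\ge r\pi_p(1-r\pi_p)\ge1/512.$$
So $S$ contains some $U\in\mathcal L^g$ with $|U|\ge m/2048$.

Each such $U$ has at most $2^{m-m/2048}$ supersets, and there are at least $2^{m-1}$ good sets. Hence $|\mathcal L^g|\ge2^{m/2048-1}$. By Sauer's lemma, a family of this size shatters $\Omega(m)$ points. ∎

**Lines with a margin.** We test an incidence $y=a\xi+b$ between functions by evaluating it at a random argument. Goh and Hatami [13] use an analogous idea over number fields to obtain incidence matrices of constant randomized communication cost. To reach the optimal margin, we require the functions $\xi$ to take only four values.

Let $K\supseteq\mathbb F_4$ be a finite field and $Z$ a finite set. Suppose $A$ and $B$ are additive groups of functions $Z\to K$, and $\Xi$ is a set of $s\ge2$ functions $Z\to\mathbb F_4$, such that:

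- (i) $a\xi\in B$ for all $a\in A$ and $\xi\in\Xi$;
- (ii) $a\xi\ne a\xi'$ whenever $a\in A$ is non-zero and $\xi\ne\xi'$;
- (iii) every non-zero member of $B$ has at most $2\beta|Z|$ zeros, where $0\le\beta<1/2$;
- (iv) $|B|\le k$.

Take the points to be $\Xi\times B$, and the lines to be
$$L_{a,b}=\{(\xi,a\xi+b):\xi\in\Xi\},\qquad a\in A,\ b\in B.$$
By (ii), lines with different parameters share at most one point. Each point lies on exactly $D=|A|$ lines.

In $\mathbb R^{Z\times\mathbb F_4\times K}$, let $u_{(\xi,y)}$ and $v_{L_{a,b}}$ be the indicator vectors, scaled to unit length, of the sets
$$\{(z,\xi(z),y(z)):z\in Z\}\quad\text{and}\quad\{(z,\lambda,a(z)\lambda+b(z)):z\in Z,\ \lambda\in\mathbb F_4\}.$$
These sets have sizes $|Z|$ and $4|Z|$, so
$$\langle u_{(\xi,y)},v_{L_{a,b}}\rangle=\frac{|\{z\in Z:(y-a\xi-b)(z)=0\}|}{2|Z|}.$$
By (i) and (iii), the system is $(1/2,\beta)$-represented.

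Now take $\lfloor k/|B|\rfloor$ disjoint copies of the system, represented in mutually orthogonal spaces. The resulting family $\mathcal L$ is still $(1/2,\beta)$-represented, and it has $m$ points, where $sk/2\le m\le sk$. For large $k$, Lemma 6.2 gives
$$\mathrm{VCdim}(\mathcal L^g)\ge csk/2\qquad\text{provided that}\qquad|A|\ge2^{s+2}\ln(8sk).\tag{8}$$
With $\alpha=1/2$, $\beta=1/8$ and $t=1$, the right side of (5) is exactly $1/7$. It remains to choose $A$, $B$ and $\Xi$. In both choices below, $k$ is assumed large.

**Margin exactly $1/7$.** Let $j=\lceil\log_4\log_2k\rceil$ and $Z=\mathbb F_4^j$. Let $|K|$ be the largest power of $4$ with $|K|^j\le k$. Take $A$ to be the constant functions, and $B$ the $\mathbb F_4$-linear maps $Z\to K$. Let $\Xi$ consist of $s=\lfloor(\log_2k)/(2j)\rfloor$ of the $4^j$ linear forms on $Z$. (Incidence is then a form of the rank-one test, whose constant communication cost appears in [18].)

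A non-zero linear map vanishes on at most a quarter of $Z$, so (i)–(iv) hold with $\beta=1/8$. Also
$$|A|\ge k^{1/j}/4\ge4k^{1/(2j)}\ln(8sk)\ge2^{s+2}\ln(8sk),$$
since $k^{1/(2j)}$ grows faster than any power of $\log k$. By (6) and (8),
$$\mathrm{cap}(g,1/7)=\Omega(k\log k/\log\log k).$$

**Margin below $1/7$.** Fix $\eta\in(0,1/8]$. Let $q=16^j$ be the largest power of $16$ with $q^q\le k$. Maximality gives
$$\log_2k\le16q\log_2(16q)\le32\,q\log_2q.\tag{9}$$
Take $Z=K=\mathbb F_q$. Let $A$ be the polynomials over $K$ of degree at most $\eta q$, and let $B$ be those of degree at most $(1/4+2\eta)q$. These degrees are less than $q$, so distinct polynomials give distinct functions. Condition (iii) holds with $\beta=1/8+\eta$, and (iv) holds because $|B|\le q^q$.

For $\Xi$ we need many polynomials of degree about $q/4$ with values in $\mathbb F_4$. We use the trace polynomials familiar from Kasami sequences. (Guruswami and Rudra [14] use subfield-valued polynomials in a similar way to limit list recovery of Reed–Solomon codes.) For $c_1\in\mathbb F_q$ and $c_2\in\mathbb F_{4^j}$, put
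$$\xi_{c_1,c_2}(z)=\sum_{i=0}^{2j-1}(c_1z)^{4^i}+\sum_{i=0}^{j-1}\bigl(c_2z^{4^j+1}\bigr)^{4^i}.$$
The first sum is a trace from $\mathbb F_q$ to $\mathbb F_4$. The second is a trace from $\mathbb F_{4^j}$ to $\mathbb F_4$, because $z^{4^j+1}\in\mathbb F_{4^j}$ for all $z\in\mathbb F_q$. So all values lie in $\mathbb F_4$.

The degree of $\xi_{c_1,c_2}$ is at most $(q+\sqrt q)/4\le(1/4+\eta)q$, which gives (i). Condition (ii) holds because $K[z]$ has no zero divisors and the products have degree less than $q$.

The coefficients of $z$ and $z^{4^j+1}$ are $c_1$ and $c_2$, so there are $q^{3/2}$ distinct polynomials of this form. By (9), this exceeds $\log_2k$ for large $k$. Let $\Xi$ consist of $s=\lfloor(\eta/64)\log_2k\rfloor$ of them. By (9) again,
$$|A|\ge q^{\eta q}\ge k^{\eta/32}\ge4k^{\eta/64}\ln(8sk)\ge2^{s+2}\ln(8sk).$$
So (6) and (8) give an absolute constant $c'>0$ such that, for all $k\ge k_0(\eta)$ and all $t\in\mathbb N$,
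$$\mathrm{cap}\left(g,\ \frac{3-8\eta}{16\sqrt t+5+8\eta}\right)\ge c'\eta\,t\,k\log_2k.\tag{10}$$
For $t=1$, the margin in (10) tends to $1/7$ as $\eta\to0$. This proves the bound $\Omega(k\log k)$ for every fixed $\gamma<1/7$.

**Margin at most $1/8$.** Take $\eta=1/24$ and $t=\lfloor1/(64\gamma^2)\rfloor\ge1$. The margin in (10) is then $1/(6\sqrt t+2)\ge1/(8\sqrt t)\ge\gamma$. So $\mathrm{cap}(g,\gamma)=\Omega(\gamma^{-2}k\log k)$ for $k\ge k_0(1/24)$. The finitely many smaller values of $k$ are covered by (7). This completes the proof of Theorem 4.2.

Finally, our linear upper bound used only the decomposition in Theorem 4.1. Since $\mathrm{cap}(g,1/7)/k\to\infty$, no constant $C(1/7)$ exists. This proves the last assertion of Theorem 4.1. ∎

### Proof of Proposition 4.3

Let $\mathcal P$ be a grid with $2^b$ rows and $b$ columns, where $b\ge2$, and let $\mathcal L$ consist of its rows and columns. Give the members of $\mathcal L$ orthonormal vectors. Give each point the normalized sum of the vectors of its row and its column. This is a $(1/\sqrt2,0)$-representation, so Lemma 6.1 applies with $t=1$ and $\gamma=1/(1+2\sqrt2)$.

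Take $k=2^b+b$ variables, namely $y_a$ for $a\in\{0,1\}^b$ and $z_1,\dots,z_b$, and let
$$g=\bigvee_{(a,j):\,a_j=1}(y_a\wedge z_j).$$
Assign column $j$ to the member $z_j$, and assign the rows to the members $y_a$ by any bijection. The row assigned to $y_a$ then receives the string of labels $a$. So the $m=b2^b$ points receive at least $(2^b)!\ge2^{m/2}$ different labellings. By Sauer's lemma, $\Omega(m)=\Omega(k\log k)$ of the points are shattered. ∎

### Proof of Theorem 5.1

The first result quoted in Section 3 gives $M(k,\gamma,\epsilon)=O(\mathrm{cap}(g,\gamma)/\epsilon)$. For $\gamma\le1/3$ and $k\ge2$, inequality (7) shows that the capacity is at least $2$. The second quoted result then gives $M(k,\gamma,\epsilon)\ge\mathrm{cap}(g,\gamma)/(64\epsilon)$. The theorem now follows from Theorem 4.2. ∎
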